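# SMOOTH DAG CONSTRAINTS BEYOND EQUATIONS: CONE DEGREE, RESPONSE ORDERS, AND SHARP ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu et al. (2026) showed that smooth equations for acyclicity control the distance to the acyclic set with exponent at most $1/r$, where $r$ is the size of a largest minimal cycle completion. We extend this theorem to smooth conic constraints and obtain better exponents. The setting covers inequalities, second-order cones, semidefinite blocks, and general hyperbolicity cones. For integers $n,L\ge1$, cones of degree at most $n$ attain exponent $1/L$ if and only if $r\le n(L-1)+1$. Degree one recovers $1/r$, second-order cones roughly double it, and semidefinite blocks reach $1/2$ exactly when their size is at least $r-1$. For $r\ge2$, no smooth map into a convex set does better than $1/2$. We also determine the sharp response order along rays at every degree. Finally, we construct a quadratic matrix inequality of polynomial size whose violation is globally comparable to the squared distance from the set of DAGs.

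## 1 INTRODUCTION

Continuous DAG learning usually imposes acyclicity through a smooth equation (Zheng et al., 2018; Bello et al., 2022). Wu et al. (2026) determined how well such equations can measure infeasibility. If the largest minimal set of candidate edges that closes a cycle has size $r$, then an error bound
$$\text{distance}\le K\cdot\text{residual}^{\theta}$$
requires $\theta\le1/r$. For a nonnegative scalar equation it requires $\theta\le 1/(2r)$. Both limits are attained. At the empty graph on $d$ nodes with every edge allowed, $r=d$, so the best exponent deteriorates as the graph grows.

Suppose three candidate edges with weights $x,y,z$ close a cycle only when all are present. Smooth equations then have exponent at most $1/3$. Now consider the two matrix inequalities
$$
\begin{pmatrix}x^2+y^2& z(x\pm y)\\ z(x\pm y)&z^2\end{pmatrix}\succeq0. \tag{1}
$$
Their determinants are $\mp2xyz^2$, so both hold exactly when $xyz=0$. If $z$ has the largest magnitude, one of the matrices has an eigenvalue at most $-|xy|/2$. Imposing (1) for all three choices of the distinguished variable therefore gives exponent $1/2$. The constraints remain polynomial and use no auxiliary variables.

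We ask how much can be gained in this way. The answer depends on the *degree* of the cones, which is one for a scalar inequality, two for a second-order cone, and $n$ for an $n\times n$ semidefinite block. Theorem 2.1 gives the sharp response order at each degree. Theorem 2.2, our main result, gives an exact criterion for an error bound with exponent $1/L$. Table 1 lists its consequences. The lower bounds allow any finite number of constraints, and cones of any dimension.

Table 1: Least integer $L$ for which exponent $1/L$ is attainable, when $r\ge2$.

| Smooth constraints allowed | Least $L$ | Reference |
|---|---|---|
| One nonnegative equation | $2r$ | Wu et al. (2026) |
| Equations | $r$ | Wu et al. (2026) |
| Equations and inequalities | $r$ | Theorem 2.2 |
| Second-order cones | $\lceil (r+1)/2\rceil$ | Theorem 2.2 |
| Hyperbolicity cones of degree at most $n$ | $1+\lceil (r-1)/n\rceil$ | Theorem 2.2 |
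| Semidefinite blocks of size $r-1$ | $2$ | Proposition 2.3 |
| Arbitrary closed convex target sets | $2$ | Proposition 2.3 |

The constructions behind Table 1 enumerate completions and can be very large. Section 3 removes this enumeration for the best exponent. A quadratic matrix inequality of size $O(d^4)$ attains exponent $1/2$ on the whole space of weighted graphs (Theorem 3.1).

### 1.1 Related Work

**Acyclicity constraints.** The closest work is Wu et al. (2026, Theorems 2.1 and 2.2). We take from it the candidate sections, the minimal completions, and the two questions of response order and distance control. Its scalar bound uses the evenness of Newton vertices of nonnegative polynomials (Reznick, 1978). Our lower bound applies that idea to successive coefficients of a characteristic polynomial. Other approaches to degenerate constraints use nonsmooth functions (Wei et al., 2020; Wu & Li, 2026) or nonnegative weights (Rey et al., 2026). We keep smooth constraint maps and signed weights.

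**Conic descriptions and error bounds.** Cifuentes & Li (2026) use the inequality $k\operatorname{diag}(xx^\top)\succeq xx^\top$ to characterize vectors with at most $k$ nonzero entries. The blocks in Proposition 2.3 start from this inequality. Li et al. (2018) give Hölder exponents valid for general polynomial matrix inequalities. We instead fix the feasible set and optimize over its descriptions. Averkov (2019) and Saunderson (2020) bound the block size or degree needed in affine lifts of convex sets. Here the maps are nonlinear and the set is nonconvex.

**Tools.** We rely on Gårding's (1959) theory of hyperbolic polynomials. Real-rootedness is known to force integral orders of vanishing for roots along curves (Alekseevsky et al., 1998), and Lemma A.1 contains a monomial version of that fact. Our extremal cone adds a cycle term to a matching polynomial; the hyperbolicity of matching polynomials goes back to Heilmann & Lieb (1972), see also Amini (2019). Section 3 stores a computation in the kernel of a sum of squares, as in the circuit-to-Hamiltonian construction of Kitaev et al. (2002).

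## 2 HOW CONE DEGREE GOVERNS LOCAL SENSITIVITY

**Candidate sections.** Let $\mathbf W$ be a weighted DAG and let $F$ be a set of $m$ off-diagonal edges missing from it. These candidates receive weights $x\in\mathbb R^m$, of either sign. Write $\mathcal D_F$ for the set of $x$ that leave the graph acyclic. A *minimal completion* is an inclusion-minimal subset of $F$ that creates a cycle together with $\mathbf W$. We assume that the family $\mathcal C_{\min}$ of minimal completions is nonempty, and we let $r$ be its largest member size. Put
$$\delta(x)=\max_{C\in\mathcal C_{\min}}\min_{s\in C}|x_s|.$$
Every point of $\mathcal D_F$ has a zero coordinate in each $C$. Conversely, zeroing all coordinates of magnitude at most $\delta(x)$ gives a point of $\mathcal D_F$. Hence the Euclidean distance satisfies
$$
\delta(x)\le\operatorname{dist}(x,\mathcal D_F)\le\sqrt m\,\delta(x). \tag{2}
$$

**Conic systems.** Let $p$ be a real homogeneous polynomial of degree $n\ge1$, and let $e$ be a point with $p(e)=1$. The polynomial is *hyperbolic* with respect to $e$ if, for every real $y$,
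$$p(\lambda e+y)=\prod_{i=1}^n(\lambda+\lambda_i(y))$$
with real *eigenvalues* $\lambda_i(y)$. The set $\mathcal K=\{y:\lambda_{\min}(y)\ge0\}$ is a *hyperbolicity cone of degree $n$*. The polynomials $y$, $y_0^2-y_1^2-\dots-y_N^2$, and $\det Y$ give the half-line, the second-order cone, and the semidefinite cone.

The function $\lambda_{\min}$ is concave (Gårding, 1959; see Renegar, 2006). It is also positively homogeneous, and hence Lipschitz. Since $y+[-\lambda_{\min}(y)]_+e\in\mathcal K$, the violation $[-\lambda_{\min}(y)]_+$ is within constant factors of $\operatorname{dist}(y,\mathcal K)$.

A *system of degree at most $n$* is a finite family of constraints $G_j(x)\in\mathcal K_j$, defined near $x=0$, in which every $\mathcal K_j$ is a hyperbolicity cone of degree at most $n$. Its residual is
$$
\nu(x)=\max_j\,[-\lambda_{\min}(G_j(x))]_+ . \tag{3}
$$
The system is *exact* if $\nu$ vanishes precisely on $\mathcal D_F$ near zero. It is $C^k$, or polynomial, if every $G_j$ is. A vector equation $H=0$ is the degree-one system $\pm H_j\ge0$, with $\nu=\|H\|_\infty$.

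Equations must vanish on acyclic coordinate subspaces, which restricts their Taylor coefficients. The maps in (1) do not vanish there, so this restriction is lost. A weaker one survives in the characteristic polynomial. It leads to the quantity
$$
\rho_n(k)=\min\{L\in\mathbb Z_{\ge1}:\ L+2(n-1)\lfloor L/2\rfloor\ge k\}. \tag{4}
$$

**Theorem 2.1** (Sharp conic response orders)**.** *Let $C$ be a minimal completion of size $k$. For every $C^k$ exact system of degree at most $n$, there is a direction $u$ with support $C$ such that*
$$\nu(tu)=O(t^{\rho_n(k)})\qquad(t\downarrow0).$$
*Conversely, one polynomial exact system of degree $n$ satisfies $\nu(tu)=\Theta(t^{\rho_n(|C|)})$ for every $C\in\mathcal C_{\min}$ and every $u$ with support $C$.*

Here $\rho_1(k)=k$, the order for equations, and in general $k/n\le\rho_n(k)<k/n+2$. The first statement cannot hold for all directions. The inequality $(k-1)\sum_{s\in C}x_s^2\ge(\sum_{s\in C}x_s)^2$ is valid on $\mathcal D_F$, and it is violated at order two along the diagonal of $C$.

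**From rays to distance.** A system has *exponent* $\theta>0$ if
$$
\operatorname{dist}(x,\mathcal D_F)\le K\nu(x)^\theta \tag{5}
$$
for some $K$ and all $x$ near zero. For equations, a ray in a largest completion determines the best exponent. At higher degrees, curves whose coordinates shrink at slightly different rates impose a further restriction.

**Theorem 2.2** (Sharp degree–exponent criterion)**.** *For integers $n,L\ge1$, the following are equivalent.*

1. *Some $C^r$ exact system of degree at most $n$ has exponent $1/L$.*
2. *Some polynomial exact system of degree $n$ has exponent $1/L$.*
3. $r\le n(L-1)+1$.

*The least such integer $L$ is therefore*
$$
L_n(r)=1+\left\lceil\frac{r-1}{n}\right\rceil. \tag{6}
$$
*For $n=2$, the system in statement 2 can be written with second-order cones. Every real exponent $\theta$ of a $C^r$ exact system of degree at most $n$ satisfies $1/\theta>L_n(r)-1$. If $L_n(r)$ is even or $n$ divides $r-1$, then $\theta\le1/L_n(r)$.*

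**Comparison with equations.** The case $n=1$ contains the signed/vector bound of Wu et al. (2026), under the same $C^r$ hypothesis. It also shows that adding scalar inequalities does not help. For all $n\ge2$ and $r\ge3$, the exponent $1/L_n(r)$ strictly exceeds that of every $C^r$ system of equations.

The necessity proof follows the eigenvalues along a monomial curve, from the largest down to the first that can be negative. Each has the size of a Laurent monomial, and the product of these monomials must contain every variable of the completion. Eigenvalues that are positive for all sign choices have even exponents, which forces some variables to be counted twice. Appendix A turns this into the count $n(L-1)+1$. Appendix B attains it.

**Semidefinite blocks and the limit of convexity.** Increasing the degree eventually stops helping.

**Proposition 2.3** (Block size for the best exponent)**.** *Let $r\ge2$.*

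*(i) Let $\mathcal K$ be any closed convex set, and let $G\in C^2$ map $\mathcal D_F$ into $\mathcal K$ near zero. If (5) holds with $\nu=\operatorname{dist}(G,\mathcal K)$, then $\theta\le1/2$.*

*(ii) If $r\le L+(n-1)\lfloor L/2\rfloor$, some exact system of real symmetric $n\times n$ polynomial matrix inequalities has exponent $1/L$.*

*Consequently, $C^r$ semidefinite systems with blocks of size at most $n$ attain exponent $1/2$ if and only if $n\ge r-1$.*

## 3 ATTAINING THE BEST EXPONENT WITH POLYNOMIAL SIZE

We now let every edge vary. Let $\mathcal D$ be the set of zero-diagonal $d\times d$ matrices with acyclic support, and use the Frobenius distance.

**Theorem 3.1** (A global quadratic matrix inequality)**.** *For every $d\ge2$, there is an explicit symmetric block-diagonal matrix $Q(W)$, with $d(d-1)$ blocks of size $2d^2-d+1$, whose entries are quadratic forms in $W$. For every zero-diagonal $W$, it satisfies*
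$$
(4d)^{-2d-2}\operatorname{dist}(W,\mathcal D)^2\ \le\ [-\lambda_{\min}(Q(W))]_+\ \le\ \tfrac12\operatorname{dist}(W,\mathcal D)^2. \tag{7}
$$
*In particular, $Q(W)\succeq0$ if and only if $W$ is a DAG.*

Each block belongs to one edge, of weight $w$, and searches for a return path. An edge $e$ transmits the fraction $W_e^2/(W_e^2+w^2)$ of a signal. This fraction is at least $1/2$ when $|W_e|\ge|w|$, however small the two weights are. Path length therefore affects the constant in (7) but not the exponent. Appendix C generates these fractions by equations that are linear in $W$.

**Implications for NOTEARS and DAGMA.** On a $d$-cycle with all weights equal to $t$, the distance to $\mathcal D$ is $|t|$. As $t\to0$, the NOTEARS and DAGMA residuals have order $2d$, and every smooth exact equation has order at least $d$ (Wu et al., 2026). The residual in (7) has order two. By Proposition 2.3, this order is optimal and requires a block of size at least $d-1$.

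## 4 DISCUSSION

**What the gain depends on.** Any finite number of smooth scalar constraints leaves the exponent at $1/r$ or below. The gain comes from a curved cone boundary. A characteristic polynomial can contain a product of many edge weights while each eigenvalue vanishes only to low order.

**What remains open.** When $L_n(r)$ is odd and $n\nmid r-1$, we locate the infimum of the real orders $1/\theta$ only within $[L_n(r)-1,L_n(r)]$. Fractional improvements do occur: for $r=4$, second-order cones attain exponent $2/5$ (Appendix B.4). For semidefinite blocks with $1<n<r-1$, our results place the least integer order between $L_n(r)$ and $2L_n(r)-2$. Finally, the lower constant in (7) decays rapidly with $d$, and we make no claim about solver performance.

## 5 CONCLUSION

The distance control available from smooth acyclicity constraints depends jointly on completion size and cone degree. Exponent $1/L$ is attainable exactly when $r\le n(L-1)+1$. The known barrier $1/r$ is the degree-one case of this criterion. At the other end, a quadratic matrix inequality of polynomial size attains the optimal exponent $1/2$ for every number of nodes.

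**Appendix guide.** Appendix A proves the necessity statements of Theorems 2.1 and 2.2. Appendix B gives the matching constructions and proves Proposition 2.3. Appendix C proves Theorem 3.1.

## A PROOFS OF THE LOWER BOUNDS

**Notation.** For $\gamma\in\mathbb Q^k$, let $\gamma(l)$ be its $l$th coordinate and let $\deg\gamma=\sum_l\gamma(l)$. A vector is *even* if it lies in $2\mathbb Z^k$. Inequalities between vectors are coordinatewise. We write $t^a=(t^{a(1)},\dots,t^{a(k)})$, and $\circ$ denotes the coordinatewise product.

### A.1 Taylor reduction and weights

Fix a minimal completion $C$ of size $k$, an integer $1\le L<k$, and a $C^k$ exact system of degree at most $n$. Set the coordinates outside $C$ to zero. On the resulting space $\mathbb R^k$, the acyclic points are those with a zero coordinate, and $\delta(x)=\min_l|x_l|$.

Replace each constraint map by its Taylor polynomial of degree $L$, and call the new residual $\tilde\nu$. The maps are $C^{L+1}$ and $\lambda_{\min}$ is Lipschitz, so
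$$
\tilde\nu(x)=\nu(x)+O(\|x\|^{L+1}). \tag{8}
$$
In particular, $\tilde\nu(x)=O(\|x\|^{L+1})$ on the coordinate hyperplanes.

Consider the finite set
$$X=\{(\beta-\beta')/j:\ \beta,\beta'\in\mathbb Z_{\ge0}^k,\ \deg\beta\le nL,\ \deg\beta'\le nL,\ 1\le j\le n\}.$$
Let $b=(Z^{k-1},\dots,Z,0)$ for a large integer $Z$, and let $a=\mathbf 1-\varepsilon b$. For all sufficiently small $\varepsilon>0$, we have $a>0$ and $\max_la(l)=a(k)=1$. Moreover:

> **(O)** For distinct $\gamma,\gamma'\in X$, we have $a\cdot\gamma<a\cdot\gamma'$ exactly when either $\deg\gamma<\deg\gamma'$, or the degrees agree and the first nonzero coordinate of $\gamma-\gamma'$ is positive.

Indeed, unequal degrees decide the comparison when $\varepsilon$ is small. If the degrees agree, the first nonzero coordinate of $\gamma-\gamma'$ has index below $k$. For large $Z$, it determines the sign of $b\cdot(\gamma-\gamma')$. In particular, $\gamma\mapsto a\cdot\gamma$ is injective on $X$.

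### A.2 Exponent chains

**Lemma A.1** (Exponent chain)**.** *Let $\Lambda<(L+1)\min_la(l)$. Suppose $\tilde\nu(t^a)\ge ct^\Lambda$ for some $c>0$ and all small $t>0$. Then there are $1\le h\le n$ and $\gamma_1,\dots,\gamma_h\in X\cap\mathbb Z^k$ such that:*

*(a) $a\cdot\gamma_1\le\dots\le a\cdot\gamma_h\le\Lambda$;*

*(b) every partial sum $\gamma_1+\dots+\gamma_j$ is nonnegative, and the total sum is at least $\mathbf 1$;*

*(c) either $\gamma_1,\dots,\gamma_{h-1}$ are even, or $\gamma_1,\dots,\gamma_{h-2}$ are even and $\gamma_{h-1}=\gamma_h$.*

*Proof.* The system is finite, so one Taylor polynomial $P$ satisfies $\lambda_{\min}(P(t^a))\le-ct^\Lambda$ along a sequence $t\downarrow0$. Let its hyperbolic polynomial $p$ have degree $n'\le n$, and write
$$p(\lambda e+P(x))=\sum_{j=0}^{n'}E_j(x)\lambda^{n'-j},\qquad E_0=1.$$
Each $E_j$ is a polynomial of degree at most $nL$. We consider only indices with $E_j\not\equiv0$. For these, let $c_jx^{\beta_j}$ be the unique term of $E_j$ of least $a$-weight. Call $j$ *good* if $c_js^{\beta_j}>0$ for all $s\in\{\pm1\}^k$, that is, if $c_j>0$ and $\beta_j$ is even. Otherwise call $j$ *bad*. The index $0$ is good.

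*Step 1: limiting polynomials.* For $v\in\mathbb R$, let $w(v)=\min_j(a\cdot\beta_j-jv)$, and let $J(v)$ be the set of minimizing indices. Thus $J(v)$ indexes the points $(j,a\cdot\beta_j)$ on their lower supporting line of slope $v$. For $s\in\{0,\pm1\}^k$, we have the coefficientwise limit
$$
\chi_{v,s}(\lambda):=\lim_{t\downarrow0}t^{-w(v)}\prod_{i=1}^{n'}\bigl(\lambda+t^{-v}\lambda_i(P(s\circ t^a))\bigr)=\sum_{j\in J(v)}c_js^{\beta_j}\lambda^{n'-j}. \tag{9}
$$
We use two properties of these polynomials.

- **(R)** If $s\in\{\pm1\}^k$, then $\chi_{v,s}$ has only real roots. It is a nonzero limit of real-rooted polynomials, so this follows from Hurwitz's theorem.
- **(N)** If $s$ has a zero coordinate and $v\le\Lambda$, then $\chi_{v,s}$ has nonnegative coefficients. By (8) and the bound on $\Lambda$, all scaled eigenvalues in (9) are at least $-\eta_t$, for some $\eta_t\to0$. Replacing $\lambda$ by $\lambda+\eta_t$ makes the coefficients nonnegative and leaves the limit unchanged.

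*Step 2: a bad index appears at a slope at most $\Lambda$.* Along the chosen sequence, write $-\lambda_{\min}(P(t^a))=t^{v_t}$. This quantity is bounded and is at least $ct^\Lambda$. Passing to a subsequence, we may assume $v_t\to v_*\le\Lambda$. Since $t^{v_t}$ is a root of $\lambda\mapsto p(\lambda e+P(t^a))$,
$$0=\sum_j(c_j+o(1))\,t^{a\cdot\beta_j-jv_t}.$$
The exponents with $j\in J(v_*)$ tend to $w(v_*)$, and the others have strictly larger limits. If all indices in $J(v_*)$ were good, the sum would be positive for small $t$. Hence $J(v_*)$ contains a bad index.

Each set $\{v:j\in J(v)\}$ is closed, and $J(v)=\{0\}$ for very negative $v$. There is therefore a least $v$ for which $J(v)$ contains a bad index, and $v\le\Lambda$. Fix this $v$ and put $i=\min J(v)$. For $v'$ slightly below $v$ we have $J(v')=\{i\}$, so $i$ is good.

*Step 3: slopes below $v$.* For $v'<v$, the polynomial $\chi_{v',\mathbf 1}$ has nonnegative coefficients and real roots. It is a positive multiple of a product of factors $\lambda+\mu$ with $\mu\ge0$. Hence $J(v')$ consists of consecutive good indices.

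The lower convex hull of the points $(j,a\cdot\beta_j)$ has slopes below $v$ between $0$ and $i$. It follows that all of $0,1,\dots,i$ lie on this hull and are good. The vectors $\gamma_j=\beta_j-\beta_{j-1}$, for $1\le j\le i$, are therefore even. Their weights are the successive slopes of the hull, so they are nondecreasing and less than $v$.

*Step 4: the slope $v$.* For $j\in J(v)$ with $j>i$, the vector $(\beta_j-\beta_i)/(j-i)$ lies in $X$ and has weight $v$. By injectivity it is one vector $\gamma$, independent of $j$. We choose a bad index $h\in J(v)$ as follows.

- Suppose $i+1\in J(v)$ and $\gamma$ is even. Take any bad $h\in J(v)$.
- Suppose $i+1\in J(v)$ and $\gamma$ is not even. Then $\gamma$ is integral and $\beta_{i+1}$ is not even. Take $h=i+1$.
- Suppose $i+1\notin J(v)$. For each $s\in\{\pm1\}^k$, the roots of $\chi_{v,s}$ are real by (R), sum to zero, and are not all zero. Their second elementary symmetric function is therefore negative. The leading coefficient is $c_i>0$, so $i+2\in J(v)$ and $c_{i+2}s^{\beta_{i+2}}<0$ for every such $s$. Thus $\beta_{i+2}$ is even and $\gamma$ is integral. Take $h=i+2$.

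Set $\gamma_{i+1}=\dots=\gamma_h=\gamma$. Then (a) and (c) hold. Each partial sum is either some $\beta_j$ with $j\le i$, or a convex combination of $\beta_i$ and $\beta_h$. It is therefore nonnegative. The total sum is $\beta_h$.

Finally, suppose $\beta_h(l)=0$. Since $h$ is bad, some sign vector $s$ has $c_hs^{\beta_h}<0$. Setting $s(l)=0$ leaves this coefficient unchanged, which contradicts (N). Hence $\beta_h\ge\mathbf 1$. □

### A.3 Response orders

*Proof of necessity in Theorem 2.1.* If $k=1$, then $\rho_n(k)=1$, and the claim holds because $\nu$ is locally Lipschitz with $\nu(0)=0$. Otherwise put $L=\rho_n(k)-1$, so that $1\le L<k$. Suppose that no $u\in(0,\infty)^k$ satisfies $\nu(tu)=O(t^{L+1})$. By (8), the same is true of $\tilde\nu$.

Along a ray, the eigenvalues defining $\tilde\nu$ are roots of monic polynomials of degree at most $n$ over $\mathbb R[t]$. By the Newton–Puiseux theorem, each nonzero root has rational order with denominator at most $n$. An order below $L+1$ is thus at most $\Lambda_0=L+1-1/n$. Consequently,
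$$c(u)=\sup\{c\in(0,1]:\ \tilde\nu(tu)\ge ct^{\Lambda_0}\text{ for all }0<t<c\}$$
is positive on $(0,\infty)^k$. It is semialgebraic by the Tarski–Seidenberg theorem.

A positive semialgebraic function of one variable is bounded below by a power near zero (Bochnak et al., 1998, Section 2.6). Hence $c(\tau^{-b})\ge\tau^M$ for some $M>0$ and all small $\tau>0$. The number $M$ does not depend on $\varepsilon$.

Put $\Lambda=\Lambda_0+\varepsilon M$. Choose $\varepsilon$ so small that (O) holds, $\varepsilon M<1$, $\Lambda<(L+1)\min_la(l)$, and every $\gamma\in X$ with $a\cdot\gamma\le\Lambda$ has $\deg\gamma<L+1$. For $\tau=t^\varepsilon$ and small $t$, we have $t\tau^{-b}=t^a$ and $t<\tau^M$. Thus $\tilde\nu(t^a)\ge t^\Lambda$.

Lemma A.1 now gives integer vectors $\gamma_j$ of degree at most $L$. The even ones have degree at most $2\lfloor L/2\rfloor$. Let $\beta\ge\mathbf 1$ be the total sum. The first alternative in (c) gives
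$$k\le\deg\beta\le L+2(n-1)\lfloor L/2\rfloor.$$
In the second alternative, $\beta$ is even, so
$$2k\le\deg\beta\le2L+2(n-2)\lfloor L/2\rfloor.$$
Either inequality implies $\rho_n(k)\le L$, a contradiction. □

### A.4 Error-bound exponents

*Proof that statement 1 implies statement 3 in Theorem 2.2.* If $L\ge r$, statement 3 is immediate. Otherwise apply Section A.1 to a completion of size $k=r$. Choose $\varepsilon$ small enough that also $L<(L+1)\min_la(l)$. Since $\delta(t^a)=t$, equations (2), (5), and (8) give $\tilde\nu(t^a)\ge ct^L$ for small $t$. Take $\gamma_1,\dots,\gamma_h$ from Lemma A.1 with $\Lambda=L$, and let $\beta$ be their sum.

The vector $(0,\dots,0,L)\in X$ has weight $L$. Comparing with it through (O) shows that $\deg\gamma_j\le L$. It also shows that, when $\deg\gamma_j=L$, the first nonzero coordinate of $\gamma_j$ is positive. In that case call $\gamma_j$ *tight*, and call the index of this coordinate its *pivot*.

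By (a) and (O), degrees are nondecreasing along the chain, so the tight vectors form a final segment. Their pivots are also nondecreasing, because a tight vector with a smaller pivot has strictly smaller weight.

Let $N_l$ be the number of tight vectors with pivot $l$. If $N_l\ge1$, these vectors are consecutive, and every later vector vanishes in coordinate $l$. The sum of the earlier vectors is nonnegative by (b). Therefore
$$
\beta(l)\ge\sum_{\gamma_j\text{ has pivot }l}\gamma_j(l)\ge N_l. \tag{10}
$$
If all vectors in this sum are even, then $\beta(l)\ge2N_l\ge N_l+1$. If $N_l=0$, then $\beta(l)\ge N_l+1$ by (b).

By (c), every vector that is not even equals $\gamma_h$. So $\beta(l)\ge N_l+1$ fails for at most one $l$, and (10) holds for that $l$. With $N=\sum_lN_l$, summing over the coordinates gives
$$r+N-1\le\deg\beta.$$
The $h-N$ vectors that are not tight have degree at most $L-1$, so
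$$\deg\beta\le h(L-1)+N.$$
Together these give $r\le h(L-1)+1\le n(L-1)+1$. □

*Proof of the statements on real exponents.* Write $L=L_n(r)$. A system with exponent $\theta$ also has every smaller positive exponent. For $L\ge2$, exponent $1/(L-1)$ has just been excluded, so $1/\theta>L-1$. For $L=1$ this inequality is trivial.

Theorem 2.1, applied to a largest completion, gives $1/\theta\ge\rho_n(r)$. It suffices to check that $\rho_n(r)\ge L$ in the two stated cases. The expression in (4) is increasing in its argument, so we evaluate it at $L-1$, assuming $L\ge2$. If $L$ is even, the value is $n(L-2)+1$, which is less than $r$ by the minimality of $L$. If $n$ divides $r-1$, the value is at most $n(L-1)=r-1$. □

## B SHARP CONSTRUCTIONS

### B.1 A cone of degree $n$

**Lemma B.1** (Cycle cone)**.** *For every $n\ge1$, there are a hyperbolicity cone of degree $n$ and constants $c_n,c_n'>0$ with the following property. Given real polynomials $f_1,g_1,\dots,f_n,g_n$, there are two polynomial constraints in this cone whose joint residual $\nu$ vanishes when $\prod_if_ig_i=0$ and otherwise satisfies*
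$$
c_n\,\sigma\min_iT_i\le\nu\le c_n'\,\sigma\max_iT_i,\qquad T_i=f_i^2+g_i^2,\quad\sigma=\prod_i\frac{|f_ig_i|}{T_i}. \tag{11}
$$
*For $n=2$, these are second-order cone constraints.*

*Proof.* Indices are taken modulo $n$, and $E_{ij}$ denotes a matrix unit. For $\tau\in\mathbb R^n$ and $\zeta\in\mathbb C^n$, define the Hermitian matrix
$$A(\tau,\zeta)=\operatorname{diag}(\tau)-\sum_{i=1}^n\bigl(\zeta_iE_{i,i+1}+\bar\zeta_iE_{i+1,i}\bigr).$$
Expanding the determinant gives
$$\det A(\tau,\zeta)=\mu(\tau;|\zeta_1|^2,\dots,|\zeta_n|^2)-2\operatorname{Re}(\zeta_1\cdots\zeta_n).$$
Here $\mu$ is the sum over matchings of the $n$-cycle in which a matched edge $i$ contributes the factor $-|\zeta_i|^2$ and an unmatched vertex $j$ contributes $\tau_j$. For $n=1$ it is $\tau_1$, and for $n=2$ it is $\tau_1\tau_2-|\zeta_1|^2-|\zeta_2|^2$.

For $V_1,\dots,V_n\in\mathbb R^4$, put
$$
p(\tau,V)=\mu(\tau;\|V_1\|^2,\dots,\|V_n\|^2)-2\prod_iV_i(1),\qquad e=(\mathbf 1,0). \tag{12}
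$$
This polynomial is homogeneous of degree $n$, and $p(e)=1$. Since $|\prod_iV_i(1)|\le\prod_i\|V_i\|$, we can choose $\zeta$ with
$$|\zeta_i|=\|V_i\|,\qquad\operatorname{Re}\prod_i\zeta_i=\prod_iV_i(1).$$
For any such choice, $p(\lambda e+(\tau,V))=\det(\lambda I+A(\tau,\zeta))$. Hence $p$ is hyperbolic, and its eigenvalues are those of $A(\tau,\zeta)$. For $n=2$, $p$ is $\tau_1\tau_2$ minus a sum of squares of linear forms in $V$. A linear substitution then turns it into a second-order cone polynomial.

The first constraint map is
$$\tau_i=2\cos\Bigl(\frac\pi{2n}\Bigr)T_i,\qquad V_i=(f_ig_{i+1},\ f_if_{i+1},\ g_if_{i+1},\ g_ig_{i+1}).$$
It has $\|V_i\|^2=T_iT_{i+1}$ and $\prod_iV_i(1)=\prod_if_ig_i$. Let $\tilde\sigma=\prod_i(f_ig_i/T_i)$, with $\tilde\sigma=0$ if some $T_i=0$. Since $|\tilde\sigma|\le1/2$, the angle $\Theta=\arccos\tilde\sigma$ lies in $[\pi/3,2\pi/3]$.

We may take $\zeta_i=\sqrt{T_iT_{i+1}}\exp(\mathrm i\Theta/n)$. Then $A=D\Gamma D$, where $D=\operatorname{diag}(\sqrt{T_i})$ and $\Gamma$ is circulant. The eigenvalues of $\Gamma$ are $2\cos(\pi/2n)-2\cos((\Theta+2\pi j)/n)$, so
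$$-\lambda_{\min}(\Gamma)=2\cos(\Theta/n)-2\cos(\pi/2n).$$
This quantity vanishes at $\tilde\sigma=0$. Its derivative with respect to $\tilde\sigma$ is $2\sin(\Theta/n)/(n\sin\Theta)$, which lies between positive constants $c_n$ and $c_n'$.

If $\tilde\sigma\le0$, then $\Gamma\succeq0$ and the constraint holds. If $\tilde\sigma>0$, Rayleigh quotients place $-\lambda_{\min}(A)$ between $-\lambda_{\min}(\Gamma)\min_iT_i$ and $-\lambda_{\min}(\Gamma)\max_iT_i$. The second constraint replaces $g_1$ by $-g_1$, which reverses the sign of $\tilde\sigma$. This proves (11). □

When $0<|g_i|\le|f_i|$ for every $i$, the lower bound in (11) gives
$$
\nu\ge c\,\min_if_i^2\,\prod_i|g_i/f_i|,\qquad c=2^{-n}c_n. \tag{13}
$$

### B.2 Attainment

A *list for $C$* is a sequence of coordinates $x_s$ with $s\in C$, in which each such coordinate occurs at least once. Below, $f_i$ and $g_i$ are monomials whose product involves exactly the entries of a list. The corresponding pair of constraints holds precisely when $\prod_{s\in C}x_s=0$. Any finite family of such pairs that covers every $C\in\mathcal C_{\min}$ is therefore exact.

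*Proof of attainment in Theorem 2.1.* For each $C$, put $\rho=\rho_n(|C|)$ and $\ell=\lfloor\rho/2\rfloor$. By (4), there is a list for $C$ of length $\rho+2(n-1)\ell$. This length is $2n\ell$ or $2n\ell+1$. Give $\ell$ entries to each of the $2n$ monomials, and give the remaining entry, if any, to $g_1$.

Along a ray $tu$ with support $C$, we have $T_i=\Theta(t^{2\ell})$ and $\sigma=\Theta(t^{\rho-2\ell})$. By (11), this pair has residual $\Theta(t^\rho)$. The other pairs have residual zero, since $C$ contains no other minimal completion. □

*Proof that statement 3 implies statement 2 in Theorem 2.2.* Put $N=n(L-1)+1\ge r$. We impose one pair of constraints for every $C\in\mathcal C_{\min}$ and every list $y_1,\dots,y_N$ for $C$. In both cases below, we form $n\ell$ ordered pairs of entries and deal them cyclically into $n$ groups of size $\ell$. The monomial $f_i$ is the product of the first entries in group $i$, and $g_i$ is the product of the second entries.

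Suppose $\|x\|\le1$ and $\delta=\delta(x)>0$. For a completion attaining $\delta$, one of its lists satisfies
$$1\ge|y_1|\ge\dots\ge|y_N|=\delta.$$
We bound the residual of this list.

*Case $L=2\ell$.* Use the ordered pairs
$$(y_1,y_1),\dots,(y_{n-1},y_{n-1}),\ (y_n,y_{n+1}),\ (y_{n+2},y_{n+3}),\dots,(y_{N-1},y_N).$$
There are $n-1+(N-n+1)/2=n\ell$ of them. Each group receives one of the first $n$, so $|f_i|\ge|y_n|\delta^{\ell-1}$. Also $|g_i|\le|f_i|$. Because the list is sorted, the ratios telescope:
$$\prod_i\Bigl|\frac{g_i}{f_i}\Bigr|=\Bigl|\frac{y_{n+1}}{y_n}\cdot\frac{y_{n+3}}{y_{n+2}}\cdots\frac{y_N}{y_{N-1}}\Bigr|\ge\frac\delta{|y_n|}.$$
By (13), $\nu\ge c|y_n|\delta^{2\ell-1}\ge c\delta^L$.

*Case $L=2\ell+1$.* Use the $n\ell$ ordered pairs $(y_2,y_3),\dots,(y_{N-1},y_N)$, and then multiply $g_1$ by $y_1$. Now $|f_i|\ge\delta^\ell$ and $|g_i|\le|f_i|$. For $\ell\ge1$, telescoping gives $\prod_i|g_i/f_i|\ge|y_1|\,\delta/|y_2|\ge\delta$. For $\ell=0$, the product equals $|y_1|=\delta$. Again (13) gives $\nu\ge c\delta^L$.

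By (2), the system has exponent $1/L$. Statement 2 trivially implies statement 1, so Theorem 2.2 is proved. □

### B.3 Convex targets and semidefinite blocks

*Proof of Proposition 2.3.* (i) Split a minimal completion $C$ of size at least two into nonempty parts $C'$ and $C''$. The point $t\mathbf 1_C$ is the midpoint of the acyclic points $2t\mathbf 1_{C'}$ and $2t\mathbf 1_{C''}$. By Taylor's theorem,
$$G(t\mathbf 1_C)=\tfrac12G(2t\mathbf 1_{C'})+\tfrac12G(2t\mathbf 1_{C''})+O(t^2).$$
The average lies in $\mathcal K$, so the residual is $O(t^2)$. The distance to $\mathcal D_F$ is $|t|$, which forces $\theta\le1/2$.

(ii) For each $C$, choose a list of length $L+(n-1)\lfloor L/2\rfloor$. Split it into $n$ monomials of degree $\lfloor L/2\rfloor$ and one of degree $\lceil L/2\rceil$. For each ordering $m_0,\dots,m_n$ of these monomials and each sign, require the following quadratic form in $z\in\mathbb R^n$ to be positive semidefinite:
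$$n\sum_{i=0}^nw_i^2-\Bigl(\sum_{i=0}^nw_i\Bigr)^2,\qquad w=(m_0z_1,\ \pm m_1z_1,\ m_2z_2,\dots,m_nz_n).$$
If some $m_i$ vanishes, then $w$ has at most $n$ nonzero entries. The form is then nonnegative by the Cauchy–Schwarz inequality. Thus all constraints hold on $\mathcal D_F$.

If no $m_i$ vanishes, take an ordering in which $m_0$ and $m_1$ have the two smallest magnitudes. Put $z_1=1$ and choose the sign so that $w_0w_1>0$. For $i\ge2$, put $z_i=(w_0+w_1)/m_i$, so that $|z_i|\le2$. The form takes the value
$$n(w_0^2+w_1^2)+n(n-1)(w_0+w_1)^2-n^2(w_0+w_1)^2=-2n|m_0m_1|.$$
Since $\|z\|^2\le4n$, we get $\nu\ge|m_0m_1|/2$. The monomial $m_0m_1$ has degree at most $L$. For $\|x\|\le1$, a completion attaining $\delta(x)$ therefore gives $\nu\ge\delta(x)^L/2$.

The final statement follows from (ii) and Theorem 2.2, both with $L=2$. □

### B.4 A fractional exponent

Let $n=2$ and $r=4$. For every list of length four, apply Lemma B.1 with both
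$$(f_1,g_1,f_2,g_2)=(y_1,y_2,y_3,y_4)\quad\text{and}\quad(f_1,g_1,f_2,g_2)=(y_2,y_2,y_3,y_1y_4).$$
For a sorted list with $|y_1|\le1$ and $|y_4|=\delta$, inequality (13) gives $\nu\ge c|y_2y_3y_4/y_1|$ and $\nu\ge c|y_1y_3y_4|$. Multiplying these yields $\nu^2\ge c^2\delta^5$. The system has exponent $2/5$, whereas $L_2(4)=3$.

## C PROOF OF THE GLOBAL ERROR BOUND

*Proof of Theorem 3.1.* Let $\delta$ be the maximum, over directed cycles, of the smallest edge magnitude in $W$. Applying (2) to the empty base graph gives
$$\delta\le\operatorname{dist}(W,\mathcal D)\le d\,\delta.$$

*Construction.* Put $\eta=1/(2d)$. There is one block for each ordered pair $f=(i_0,j_0)$ of distinct nodes. Write $w=W_f$. The block acts on vectors $\xi=(z_0,z,\varphi,\psi)$, where $z_0\in\mathbb R$, $z\in\mathbb R^d$, and $\varphi,\psi$ are indexed by ordered pairs of distinct nodes. This gives dimension $2d^2-d+1$. For each such pair $e=(i,j)$ and each node $j$, define
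$$R_e=W_e(\varphi_e-z_i)+w\psi_e,\qquad R'_e=W_e\psi_e-w\varphi_e,$$
$$S_j=w\Bigl(z_j-\eta\sum_{i\ne j}\varphi_{ij}-\mathbf 1\{j=j_0\}z_0\Bigr).$$
Let $U$ be the Euclidean norm of $(R,R',S)$. The block is defined by
$$
\xi^\top Q_f(W)\xi=U^2-\tfrac1{16}w^2z_{i_0}^2. \tag{14}
$$
Its entries are quadratic forms in $W$.

For $w\ne0$, put $A_{ij}=W_{ij}^2/(W_{ij}^2+w^2)$. These entries lie in $[0,1]$, so $\|\eta A\|\le1/2$ in operator norm. Hence $B=(I-\eta A)^{-1}=\sum_{k\ge0}(\eta A)^k$ is entrywise nonnegative, and $\|B\|\le2$.

*Upper bound.* If $|w|\le\delta$, then (14) is at least $-\delta^2\|\xi\|^2/16$. Now suppose $|w|>\delta$. For $e=(i,j)$, the definitions give
$$\varphi_e=A_ez_i+\pi_e,\qquad\pi_e=\frac{W_eR_e-wR'_e}{W_e^2+w^2},\qquad\pi_e^2\le\frac{R_e^2+R_e'^2}{w^2}.$$
Put $g_j=S_j/w+\eta\sum_{i\ne j}\pi_{ij}$. Then
$$\|g\|\le\|S\|/|w|+\eta\sqrt d\,\|\pi\|\le\sqrt2\,U/|w|.$$
The definition of $S_j$ reads $z_j-\eta\sum_iA_{ij}z_i=\mathbf 1\{j=j_0\}z_0+g_j$. Solving for $z$ gives
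$$
|z_{i_0}-B_{j_0i_0}z_0|\le2\|g\|\le\sqrt8\,U/|w|. \tag{15}
$$

Let $A^+$ keep only the entries of $A$ with $|W_e|>\delta$, and let $B^+=(I-\eta A^+)^{-1}$. These edges form an acyclic graph that contains $i_0\to j_0$. That graph has no walk from $j_0$ to $i_0$, so $B^+_{j_0i_0}=0$. The entries of $A-A^+$ lie in $[0,\delta^2/w^2]$. The identity $B-B^+=\eta B(A-A^+)B^+$ therefore gives
$$B_{j_0i_0}\le2\delta^2/w^2.$$
With (15), this yields $|wz_{i_0}|\le2\delta|z_0|+\sqrt8\,U$. Squaring gives $w^2z_{i_0}^2\le8\delta^2z_0^2+16U^2$, so (14) is at least $-\delta^2\|\xi\|^2/2$.

In both cases $\lambda_{\min}(Q_f)\ge-\delta^2/2$. This proves the upper bound in (7).

*Lower bound.* Suppose $\delta>0$. Let $f$ be an edge of smallest magnitude on a simple cycle attaining $\delta$, so that $|w|=\delta$. Choose
$$z_0=1,\qquad z_j=B_{j_0j},\qquad\varphi_{ij}=A_{ij}z_i,\qquad\psi_{ij}=\frac{wW_{ij}z_i}{W_{ij}^2+w^2}.$$
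Substitution gives $U=0$. Moreover, $\|z\|\le2$ and $\varphi_{ij}^2+\psi_{ij}^2=A_{ij}z_i^2\le z_i^2$. Hence $\|\xi\|^2\le4d+1\le5d$.

The rest of the cycle is a path from $j_0$ to $i_0$ with at most $d-1$ edges, and each of them has $A_e\ge1/2$. Thus $z_{i_0}\ge(\eta/2)^{d-1}=(4d)^{-(d-1)}$. By (14),
$$-\lambda_{\min}(Q_f)\ge\frac{(4d)^{-2d+2}}{80d}\,\delta^2\ge\frac{(4d)^{-2d+2}}{80d^3}\operatorname{dist}(W,\mathcal D)^2.$$
Since $80d^3\le(4d)^4$, this proves the lower bound in (7). □
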